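# Massively Parallel First-Order Queries on Bounded Expansion Graphs in $O(1)$ Rounds and Linear Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Seshadhri list the triangles of a bounded arboricity graph in $O(1)$ MPC rounds and linear total space by scanning, for each edge, the shorter of two adjacency lists. We ask whether this rule has an analogue for balls of larger radius. It does on every class of bounded expansion, such as planar graphs, although bounded arboricity alone is not enough. If groups of vertices repeatedly join their heaviest neighbor, all balls of a fixed radius get covered by clusters of bounded radius and total size $O(n)$.

As a consequence, on such a class the answers to any fixed first-order query can be counted in $O(n)$ total space and listed in $O(n+\mathrm{OUT})$ total space, where $\mathrm{OUT}$ is the number of answers. The algorithms are deterministic and use $O(1/\delta)$ rounds with $O(n^\delta)$ space per machine, for any constant $\delta\in(0,1)$. The hidden constants depend on the class and the query.

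## 1 Introduction

We study first-order queries on sparse graphs in the Massively Parallel Computation (MPC) model. Such a query is built from adjacency, equality and vertex colors, using Boolean connectives and quantifiers over vertices. Triangles and other fixed patterns are the quantifier-free case. With quantifiers one can also ask for the maximal cliques of size four, the dominating sets of size five, or the pairs $(u,v)$ with $N(u)\subseteq N(v)$. On classes of bounded expansion, which include planar, minor-free and bounded degree graphs, every fixed query can be decided and counted in linear sequential time [DKT13, KS13].

In the MPC model [KSV10, GSZ11], the input is spread over machines of small memory that communicate in rounds. The best one can hope for is a constant number of rounds, $n^\delta$ space per machine, and total space linear in the input and output. Liu and Seshadhri [LS24] achieve this for triangles in graphs of bounded arboricity, improving on the $O(\log\log n)$ rounds of Biswas et al. [BELMR20].

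For general queries, the obstacle is that the sequential algorithms begin with a low out-degree orientation. Its parallel and distributed replacements lead to circuits of depth $O(\log n)$ [PST18], to polylogarithmically many congested clique rounds [SV19], and to $O(\log n)$ CONGEST rounds for local formulas [BFF+24]. In MPC, the fastest orientation algorithms with small out-degree take $\mathrm{poly}(\log\log n)$ rounds and lose a superconstant factor [GG25, MPS26]. Peeling at degree threshold $n^\varepsilon$ takes constantly many rounds, but it costs a polynomial factor in space.

Liu and Seshadhri need no such orientation. Each edge copies the neighborhood of its lighter endpoint, and a lemma of Chiba and Nishizeki [CN85] shows that the copies have linear total size. We ask the following question. *Can comparisons of this kind pack all balls of radius $r$, and not only all triangles, into local pieces of linear total size?*

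We show that they can on every class of bounded expansion (Theorem 3.2), and that no such packing exists for some graphs of arboricity two (Lemma 3.3). The pieces form a *neighborhood cover*. The previous distributed construction for these classes takes $O(r^2\log n)$ rounds and puts every vertex in $O(1)$ clusters [AORS18]. Ours has a larger radius and bounds only the average overlap, but it takes a constant number of rounds. The average may be taken with respect to any given vertex weights.

This is enough to evaluate every fixed first-order query on a class of bounded expansion in $O(1/\delta)$ rounds, with $O(n)$ total space for counting and $O(n+\mathrm{OUT})$ for listing (Corollary 4.6). We know of no earlier constant-round, linear-space algorithm for such covers or for first-order queries.

The recursion that turns covers into a query algorithm is due to Grohe, Kreutzer and Siebertz [GKS17]. It was extended to counting in [GS18] and to enumeration in [SSV22]. Our locality argument is a variant of theirs and of that of Dreier and Toruńczyk [DT25], and we prove what we need in full. Merging along heavy *edges* was used for planar clustering in [CHW08], with the different aim of cutting few edges. Our contributions are the cover algorithm and a batched form of the recursion that needs only weighted average overlap.

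## 2 Preliminaries

The input $G=(V,E)$ has $n$ indexed vertices, $m$ edges, and a constant number of colors, which are subsets of $V$. We write $N[v]$ for the closed neighborhood of $v$, and $B_r(\bar a)$ for the vertices within distance $r$ of some entry of the tuple $\bar a$.

**Definition 2.1 (MPC Model).** Each machine holds $O(n^\delta)$ words of $O(\log n)$ bits, for a constant $\delta\in(0,1)$. In a round, it computes locally and then sends and receives $O(n^\delta)$ words. The *total space* is the combined memory of the machines. The input and output are distributed arbitrarily.

**Definition 2.2 (Weak Coloring Number).** Given an order on $V$, a vertex $z$ is *weakly $d$-reachable* from $v$ if it is the least vertex of some path of length at most $d$ from $v$ to $z$. The number $\mathrm{wcol}_d(G)$ is the least $\kappa$ such that, in some order, at most $\kappa$ vertices are weakly $d$-reachable from each vertex.

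This number does not increase in subgraphs. A class has *bounded expansion* if and only if $\mathrm{wcol}_d$ is bounded on it for every $d$ [Zhu09]. Every such class is *nowhere dense*. We use two facts about a nowhere dense class $\mathcal C$ [NO11, NO12].

1. For fixed $d$, we have $\mathrm{wcol}_d(G)=n^{o(1)}$ on $\mathcal C$.
2. (Uniform quasi-wideness.) For every $R$ there is an $s$, and for every $j$ there is then a $t$, with the following property. For any $t$ vertices of any $G\in\mathcal C$, there is a set $K$ of at most $s$ vertices such that $j$ of the $t$ vertices lie outside $K$ and have pairwise distance greater than $R$ in $G-K$.

**Definition 2.3 (Cover).** An *$r$-cover* consists of a map $c:V\to V$, whose values are called *centers*, and a *cluster* $X(p)\subseteq V$ for each center $p$, such that $B_r(v)\subseteq X(c(v))$ for all $v$. The *part* of $p$ is $c^{-1}(p)$. The *radius* is the largest distance in $G$ from a center to a vertex of its cluster. The *size* is $\sum_p|X(p)|$.

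## 3 $O(1)$ Round Neighborhood Covers

The idea is to grow the covered radius one step at a time. Before each step, every part joins the neighboring center whose cluster is heaviest. A cluster is then only ever copied into the cluster of a center that is at least as heavy. The cost of these copies is controlled by the argument of Chiba and Nishizeki, which works for arbitrary weights.

**Lemma 3.1 (Weighted Sum of Minima, after [CN85]).** *Let $\Pi$ be a set of pairs of elements with weights $w\ge0$. Suppose each pair is charged to one of its entries, and no element is charged more than $a$ times. Then $\sum_{(p,p')\in\Pi}\min(w(p),w(p'))\le a\sum_p w(p)$.*

*Proof.* Bound each minimum by the weight of the charged entry. ∎

We use the following primitives on $N\le n^{O(1)}$ records. Each is deterministic and takes $O(1/\delta)$ rounds, with total space linear in its input and output.

1. **MPC-Sort** sorts records and computes prefix sums [Goo99, GSZ11].
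2. **MPC-Aggregate** computes a sum or maximum for each key, or removes duplicates.
3. **MPC-Filter** keeps the records whose key occurs, or does not occur, in a second list.
4. **MPC-Join** outputs all pairs of records from two lists that have equal keys.

The last three reduce to the first. For a join, count the records with each key, reserve one slot per output pair by prefix sums, and let each slot fetch its two records by sorting. A breadth-first search to constant depth takes constantly many of these operations.

> **Algorithm 1: $O(1)$-Round Cover**
>
> **Input:** $G$, a constant $r\ge1$, and integer weights $1\le\omega(v)\le n^{O(1)}$.
>
> 1. Set $c_0(v)\leftarrow v$ and $X_0(v)\leftarrow\{v\}$ for all $v$.
> 2. **For** $i=0,\dots,r-1$ **do** Lines 3–7.
> 3. &emsp; $w_i(p)\leftarrow\omega(X_i(p))$ for each center $p$ of $c_i$.
> 4. &emsp; $h(p)\leftarrow$ a center of largest $w_i$ in $\{c_i(u): c_i(v)=p,\ u\in N[v]\}$.
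> 5. &emsp; $c_{i+1}(v)\leftarrow h(c_i(v))$ for all $v$.
> 6. &emsp; $\Pi_i\leftarrow\{(c_i(u),c_{i+1}(v)): v\in V,\ u\in N[v]\}$.
> 7. &emsp; $X_{i+1}(p')\leftarrow\bigcup_{(p,p')\in\Pi_i}X_i(p)$ for each center $p'$ of $c_{i+1}$.
> 8. For each edge, list the clusters $X_r(p)$ containing the endpoint that lies in fewer of them. Keep those that also contain the other endpoint.
> 9. Return $c=c_r$, the clusters $X=X_r$, and the graphs $G[X(p)]$.

Clusters are stored as lists of (vertex, center) pairs, and ties are broken by index. Lines 3–6 are aggregations and lookups on the cluster lists and the edges. Line 7 is a join followed by duplicate removal. Line 8 is the wedge-and-filter step of [LS24], with cluster lists in place of adjacency lists.

**Theorem 3.2.** *Fix $r\ge1$, and let $G$ be any graph with $\kappa=\mathrm{wcol}_{3^r}(G)$. Algorithm 1 computes an $r$-cover with*
$$\sum_p\omega(X(p))\le(2^{r+1}\kappa)^r\,\omega(V).$$
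*It can also supply, for each $u\in X(p)$, a walk in $G$ of length less than $3^r$ from $u$ to $p$. It uses $O(1/\delta)$ rounds and $O(\kappa^{r+1}\omega(V))$ total space, with constants depending on $r$.*

*Proof.* Since $B_{i+1}(v)=\bigcup_{u\in N[v]}B_i(u)$, Lines 6 and 7 give $B_i(v)\subseteq X_i(c_i(v))$ by induction. So the output is an $r$-cover.

*Walks.* We maintain a walk $W_i(v)$ from $v$ to $c_i(v)$ of length at most $(3^i-1)/2$, starting with the trivial walk. For each center $p$ of $c_i$, fix $v_p$ and $u_p\in N[v_p]$ with $c_i(v_p)=p$ and $c_i(u_p)=h(p)$. If $c_i(v)=p$, then $W_{i+1}(v)$ follows $W_i(v)$, then $W_i(v_p)$ backwards, then moves to $u_p$, and then follows $W_i(u_p)$. Its length is at most $3(3^i-1)/2+1=(3^{i+1}-1)/2$.

Say that $z$ *serves* $p$ at stage $i$ if $z$ lies on $W_i(v)$ for some $v$ with $c_i(v)=p$. If $z$ serves $p'$ at stage $i+1$, then at stage $i$ it serves either $p'$ or some $p$ with $h(p)=p'$. Hence each vertex serves at most $2^i$ centers at stage $i$.

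Let $(p,p')\in\Pi_i$, with witnesses $u$ and $v$ as in Line 6. Following $W_i(u)$ backwards, moving to $v$, and following $W_{i+1}(v)$ gives a walk from $p$ to $p'$ of length at most $2\cdot3^i$. Every vertex on it serves $p$ at stage $i$ or serves $p'$ at stage $i+1$. Appending these walks in Line 7 gives each cluster vertex a walk to its center, of final length at most $\sum_{i<r}2\cdot3^i<3^r$.

*Weight.* If $(p,p')\in\Pi_i$, then $p$ was a candidate when $p'$ was chosen in Line 4. Thus $w_i(p)\le w_i(p')$.

For the analysis only, fix an order attaining $\kappa$. Let $z$ be the least vertex of the walk from $p$ to $p'$. It is weakly $3^r$-reachable from both ends. If $z$ serves $p$ at stage $i$, charge the pair to $p'$. Otherwise charge it to $p$. Given the charged center, there are at most $\kappa$ choices for $z$, and then at most $2^i+2^{i+1}\le2^{r+1}$ choices for the pair. By Lemma 3.1,
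$$\sum_{p'}\omega(X_{i+1}(p'))\le\sum_{(p,p')\in\Pi_i}w_i(p)=\sum_{(p,p')\in\Pi_i}\min(w_i(p),w_i(p'))\le2^{r+1}\kappa\sum_p\omega(X_i(p)).$$
The stated bound follows by induction.

*Space and rounds.* Since $\omega\ge1$, the same inequality bounds the size of the join in Line 7. Charging each edge to its later endpoint charges each vertex at most $\kappa$ times. So $m\le\kappa n$. Also, Lemma 3.1, with the number of clusters containing $v$ as the weight of $v$, shows that Line 8 creates at most $\kappa\sum_p|X(p)|$ records. Each stored walk takes $O(1)$ words, and we call $O(1)$ primitives. ∎

On a class of bounded expansion, taking $\omega\equiv1$ gives a cover of size $O(n)$.

### 3.1 Lower Bounds for Covers

The hypothesis of [LS24], bounded arboricity, does not suffice even for $r=2$.

**Lemma 3.3.** *For all $R$ and $d\ge2$, there is a graph of arboricity at most two in which every $2$-cover of radius at most $R$ has size at least $dn/4$.*

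*Proof.* Take a $d$-regular graph $H$ of girth greater than $2R+3$ [ES63], and subdivide each edge once. The result is a union of two star forests, and its balls of radius $R+1$ induce trees.

Suppose a part contains $j\ge1$ subdivision vertices. The corresponding edges of $H$ form a forest, so they have more than $j$ endpoints. The cluster contains all $d$ neighbors of each endpoint, and each neighbor is counted at most twice. So the cluster has at least $dj/2$ vertices. Summing over the parts gives $d|E(H)|/2\ge dn/4$. ∎

Average overlap is also the most that a local algorithm can achieve. Algorithm 1 runs in $O(3^r)$ rounds of the LOCAL model. Suppose instead that we have a $1$-cover of a tree, of constant radius, in which *every* vertex lies in $O(1)$ clusters. Directing each edge toward the center of a cluster containing it gives an orientation of constant out-degree. That requires $\Omega(\log n)$ LOCAL rounds ([Lin87]; see [GG25]).

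## 4 $O(1)$ Round First-Order Queries

The algorithm makes the query local, distributes it over the clusters, deletes a few vertices from each cluster, and recurses. The radius must not grow during the recursion. To ensure this, we allow distance atoms $\mathrm{dist}(x,y)\le d$ and restrict them as follows.

A formula of *rank $0$* is a Boolean combination of color atoms and distance atoms with $d\le1$. A formula of *rank $q+1$* is a Boolean combination of:

- formulas of rank $q$;
- distance atoms with $d\le4^{q+1}$;
- formulas $\exists y\,\psi$, where $\psi$ has rank $q$;
- *guarded* formulas $\exists y\,(\mathrm{dist}(x,y)\le d\wedge\psi)$, where $\psi$ has rank $q$, the variable $x$ is not $y$, and $d\le3\cdot4^q$.

A formula is *local* if all its quantifiers are guarded. In particular, a local formula without free variables is a constant. Every first-order formula of quantifier depth $q$ can be written with rank $q$. The next two lemmas are routine and are proved in Appendix A.

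**Lemma 4.1 (Locality).** *Let $\varphi$ be local of rank $q$.*

*(a) If $X\supseteq B_{4^q}(\bar a)$, then $\varphi(\bar a)$ has the same truth value in $G$ and in $G[X]$.*

*(b) Split the free variables into $\bar x$ and $\bar y$. There is a Boolean combination of local rank-$q$ formulas, each in $\bar x$ alone or in $\bar y$ alone, that agrees with $\varphi$ whenever $\mathrm{dist}(\bar x,\bar y)>4^q$.*

**Lemma 4.2 (Deletion).** *Let $s\in V$, and let $G'$ be $G-s$ with new colors $P_t=B_t(s)\setminus\{s\}$ for $0\le t\le4^q$. For each rank-$q$ formula $\varphi$ and each set $I$ of its variables, there is a rank-$q$ formula $\varphi^I$ in the remaining variables with the following property. If exactly the variables in $I$ take the value $s$, then $\varphi$ holds in $G$ if and only if $\varphi^I$ holds in $G'$. The formula $\varphi^I$ depends only on $\varphi$, $I$ and the colors of $s$.*

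A *task* consists of a colored graph, a formula $\varphi(\bar x,\bar y)$, and a list $\mathcal A$ of values for $\bar x$, possibly with repetitions.

- A *counting task* asks, for each $\bar a\in\mathcal A$, for the number of $\bar b$ with $\varphi(\bar a,\bar b)$. When $\bar y$ is empty, this evaluates $\varphi$ on $\mathcal A$.
- A *listing task* has a single variable $y$ in $\bar y$. It asks for all pairs $(\bar a,b)$ with $\bar a\in\mathcal A$ and $\varphi(\bar a,b)$.

The *size* of a task is its number of vertices plus $|\mathcal A|$, plus the number of output pairs if it is a listing task.

Fix $q\ge0$ and $k\ge1$. All tasks below have rank $q$ and at most $k$ free variables, and their graphs are recolored induced subgraphs of the input. Put $r=k4^q$, and let $\kappa$ be $\mathrm{wcol}_{3^r}$ of the input. In the next two lemmas, $G$ denotes the graph of the task, and constants depend on its formula.

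**Lemma 4.3 (Making a Formula Local).** *Using $O(1)$ evaluations of local one-variable formulas on all vertices and $O(1)$ constant-depth searches, we can add $O(1)$ colors to $G$ and replace $\varphi$ by a local formula of rank $q$ that is equivalent to it on $G$.*

*Proof.* We work from the innermost quantifiers outwards. Consider an unguarded subformula $\exists y\,\psi(\bar x,y)$, where $\psi$ is already local of rank $j$, and put $\sigma=4^j$. Witnesses within distance $\sigma$ of $\bar x$ are expressed by guarded quantifiers. By Lemma 4.1(b), the other witnesses are expressed by a disjunction of formulas $\psi'(\bar x)\wedge\chi(\bar x)$, where
$$\chi(\bar x)=\exists y\,(\mathrm{dist}(\bar x,y)>\sigma\wedge\beta(y))$$
and $\psi',\beta$ are local of rank $j$.

Evaluate $\beta$ on all vertices. Greedily choose a set $Z$ of vertices satisfying $\beta$ at pairwise distance greater than $2\sigma$. Stop when $Z$ is maximal or $|Z|=|\bar x|+1$. Add a color $P_z=B_\sigma(z)$ for each $z\in Z$. We claim that $\chi$ is equivalent to
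$$\bigvee_{z\in Z}\bigwedge_i\neg P_z(x_i)\ \vee\ \bigvee_i\exists y\,\big(\mathrm{dist}(x_i,y)\le3\sigma\wedge\mathrm{dist}(\bar x,y)>\sigma\wedge\beta(y)\big),$$
which is local of rank $j+1$.

Every disjunct implies $\chi$. Conversely, suppose that $\chi$ holds and the first disjunction fails. Then every $z\in Z$ is within distance $\sigma$ of some $x_i$, and no $x_i$ is that close to two of them. So $|Z|\le|\bar x|$, and $Z$ is maximal. The witness for $\chi$ is therefore within distance $2\sigma$ of $Z$, and so within distance $3\sigma$ of $\bar x$. ∎

**Lemma 4.4 (Splitting a Task).** *A task of size $N$ with a local formula reduces to $O(1)$ tasks on each cluster of an $r$-cover, of total size $O(\kappa^rN)$. The reduction takes $O(1/\delta)$ rounds and $O(\kappa^{r+1}N)$ total space. For a listing task, it also uses $O(1)$ counting tasks on $G$, with local formulas and size $O(N)$.*

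*Proof.* Let $\omega(v)$ be one plus the number of occurrences of $v$ in $\mathcal A$, and apply Theorem 3.2. Then $\sum_p\omega(X(p))=O(\kappa^rN)$.

Put $\sigma=4^q$. Call two variables *linked* if their values are within distance $\sigma$. Let $\mathrm{conn}_Z$ state that the set $Z$ of variables is connected under links. This is a local formula of rank $q$. If it holds and some variable in $Z$ has value $v$, then
$$\text{the }\sigma\text{-balls around all values of }Z\text{ lie in }B_{k\sigma}(v)\subseteq X(c(v)).\tag{1}$$

*Counting.* Write $[\cdot]$ for an indicator. For a partition $\mathcal P$ of the variables, let $\mathrm{far}_{\mathcal P}$ state that no link joins different blocks. A *product over $\mathcal P$* is a function $F=\prod_{Z\in\mathcal P}[\mathrm{conn}_Z\wedge\theta_Z]$, where each $\theta_Z$ is local of rank $q$ with variables in $Z$.

Distinguish cases by the partition into link components, and apply Lemma 4.1(b) repeatedly. This writes $[\varphi]$ as an integer combination of terms $[\mathrm{far}_{\mathcal P}]F$, with $F$ a product over $\mathcal P$. When $F=1$, the partition into components is $\mathcal P$ or a coarser one. Hence
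$$[\mathrm{far}_{\mathcal P}]\,F=F-\sum_{\mathcal P'\text{ strictly coarser}}[\mathrm{far}_{\mathcal P'}]\;F\prod_{Z\in\mathcal P'}[\mathrm{conn}_Z].$$
Here $F\prod_{Z\in\mathcal P'}[\mathrm{conn}_Z]$ is a product over $\mathcal P'$. By induction on the number of blocks, $[\varphi]$ is an integer combination of products. The sum of a product over all values of $\bar y$ factors over its blocks. So it suffices to count the solutions of $\mathrm{conn}_Z\wedge\theta_Z$ for a single block $Z$.

Suppose $Z$ contains a variable of $\bar x$, with value $a$. The count is zero if the value of some variable of $\bar x$ in $Z$ lies outside $X(c(a))$. Otherwise, it equals the count in $G[X(c(a))]$. This follows from (1) and Lemma 4.1(a), since a link in the cluster is also a link in $G$. So each $\bar a$ contributes at most one entry to a cluster task for this block.

If $Z$ contains no variable of $\bar x$, treat one of its variables as a parameter whose list is the whole vertex set. Proceed as above and add up the results. In all, the cluster lists have $O(N)$ entries.

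*Listing.* For a set $I$ of indices of $\bar x$, suppose that the link component of $y$ consists of $\bar x_I$ and $y$. Lemma 4.1(b) then expresses $\varphi$ through local formulas in $(\bar x_I,y)$ and local formulas in the other variables. Evaluate the latter on all $\bar a\in\mathcal A$ by counting tasks. Substituting their values gives a local formula $\varphi_{\bar a,I}(\bar x_I,y)$, which is one of $O(1)$ possible formulas.

Let $c(b)=p$ and $J=\{j:a_j\in X(p)\}$. By (1), the component of $y$ for $(\bar a,b)$ in $G$ is the same as its component for $(\bar a_J,b)$ in $G[X(p)]$. By Lemma 4.1(a), $\varphi(\bar a,b)$ therefore holds in $G$ if and only if $(\bar a_J,b)$ satisfies in $G[X(p)]$ the formula
$$\bigvee_{I\subseteq J}\big(\text{“the component of }y\text{ consists of }\bar x_I\text{ and }y\text{”}\wedge\varphi_{\bar a,I}(\bar x_I,y)\big).\tag{2}$$

Call $(\bar a,p)$ *touching* if $J\ne\emptyset$. One join finds all touching pairs, and its size is at most $\sum_p\omega(X(p))$. This is where the weights are needed. Each touching pair contributes $\bar a_J$ to a listing task on $G[X(p)]$. Its formula is (2), with $y$ restricted by a new color to the part of $p$. Only $O(1)$ distinct formulas occur.

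If $(\bar a,p)$ is not touching, its answers are the vertices in the part of $p$ that satisfy $\varphi_{\bar a,\emptyset}(y)$. Evaluate each of these $O(1)$ formulas on all vertices, and list the parts in which it has a solution. Join every $\bar a$ with the list for its formula, discard the touching pairs, and expand the remaining pairs into answers. Each pair in this join is touching or produces an answer, so the join has size $O(\kappa^rN)$.

The parts are disjoint, so every answer is produced exactly once. In particular, the outputs of the cluster tasks add up to at most the output of the original task. ∎

> **Algorithm 2: $O(1)$-Round Query Evaluation**
>
> **Solve**(task):
>
> 1. If the graph is empty, answer directly.
> 2. Make the formula local by Lemma 4.3, using SolveLocal for the evaluations.
> 3. Return SolveLocal of the resulting task.
>
> **SolveLocal**(task):
>
> 4. Split the task by Lemma 4.4, using SolveLocal for its auxiliary counting tasks.
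> 5. From each cluster $X(p)$, delete $p$ and all vertices on the stored walks from $p$ to the centers of the enclosing clusters.
> 6. Rewrite the cluster tasks by Lemma 4.2, Solve them in parallel, and combine the results.

When a vertex enters a cluster, it stores the walk to the center supplied by Theorem 3.2. It keeps this walk in all deeper calls. The *depth* of a task is the number of clusters enclosing it. At depth $i$, Line 5 deletes at most $1+i3^r$ vertices from each cluster.

Line 6 handles these vertices one at a time. For a deleted vertex $s$, we group the tuples of $\mathcal A$ by the positions at which they equal $s$. A count becomes a sum over the subsets of $\bar y$ that are set to $s$. In a listing task, the case $y=s$ becomes an evaluation, and the case $y\ne s$ remains a listing task.

**Theorem 4.5.** *Fix a nowhere dense class $\mathcal C$ and a first-order formula $\varphi(\bar x,\bar y)$. There are constants $d$ and $e$ such that the following can be done deterministically in $O(1/\delta)$ rounds, for any $G\in\mathcal C$ and any set $\mathcal A$ of values for $\bar x$.*

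1. *Count the $\bar b$ with $\varphi(\bar a,\bar b)$, for every $\bar a\in\mathcal A$, in total space $O(\mathrm{wcol}_d(G)^e\,(n+|\mathcal A|))$.*
2. *List all $\mathrm{OUT}$ tuples $(\bar a,\bar b)$ with $\bar a\in\mathcal A$ and $\varphi(\bar a,\bar b)$, in total space $O(\mathrm{wcol}_d(G)^e\,(n+|\mathcal A|+\mathrm{OUT}))$.*

*All constants depend on $\mathcal C$ and $\varphi$.*

*Proof.* We first consider a single counting or listing task. Lemmas 4.2–4.4 show that Algorithm 2 is correct if it terminates. They never increase the rank or the number of free variables beyond $q$ and $k$, so the same $r$ serves at every depth.

*Depth.* We use the splitter argument of [GKS17]. Consider nested tasks on nonempty graphs $G_1\supseteq G_2\supseteq\dots\supseteq G_{t+1}$, where $G_{i+1}$ comes from the cluster of the center $p_i\in V(G_i)$. The centers are distinct, because $p_i\notin V(G_{i+1})$. For $j<i$, let $W_{j,i}$ be the stored walk from $p_i$ to $p_j$. It lies in $G_j$, has length less than $3^r$, and avoids $G_{i+1}$ by Line 5.

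Apply uniform quasi-wideness with $R=3^r$, asking for $2s+2$ vertices. If $t$ exceeds a constant, we obtain a set $K$ with $|K|\le s$ and indices $i_1<\dots<i_{2s+2}$ whose centers have pairwise distance greater than $R$ in $G-K$. Each of the $s+1$ walks $W_{i_1,i_2},W_{i_3,i_4},\dots$ must meet $K$. But these walks are pairwise disjoint, since each avoids a graph containing all the later ones. This is a contradiction, so the depth is bounded by a constant.

*Rounds.* The number of colors and the length of the formulas are bounded at each depth, so only $O(1)$ formulas occur. Calls at the same depth do not loop, because splitting a counting task requires no auxiliary task. Thus each task makes $O(1)$ batches of calls to the next depth. We run all tasks of a batch that share a formula together, adding the task's identifier to every key. The whole computation then consists of $O(1)$ primitives.

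*Space.* A task of size $N$ uses $O(\kappa^{r+1}N)$ space and creates tasks at the next depth of total size $O(\kappa^rN)$. Since the depth is constant, the total space is $O(\kappa^eN)$ for a constant $e$. This is $n^{O(1)}$, as the primitives require, and all counts fit in $O(1)$ words. This proves the first claim, and the second when $|\bar y|\le1$.

For $\bar y=(y_1,\dots,y_\ell)$, put $\varphi_j=\exists y_{j+1}\cdots\exists y_\ell\,\varphi$. Starting from $\mathcal A$, obtain the answers of $\varphi_j$ from those of $\varphi_{j-1}$ by one listing task, for $j=1,\dots,\ell$. Every tuple listed extends to a full answer, so each new list has at most $\mathrm{OUT}$ entries. Take $d$ and $e$ to be the largest values needed by these tasks. ∎

**Corollary 4.6.** *Fix a class of bounded expansion and a first-order formula. On graphs of the class, deterministic MPC algorithms with $O(1/\delta)$ rounds and $O(n^\delta)$ space per machine can*

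- *decide the formula, count its answers, or count for every vertex the answers that begin with it, in $O(n)$ total space; and*
- *list its answers in $O(n+\mathrm{OUT})$ total space.*

*On a nowhere dense class, the same holds with an extra factor of $n^{o(1)}$ in the total space.*

*Proof.* Apply Theorem 4.5 with $\mathcal A=V$, or with $\mathcal A$ consisting of the empty tuple. ∎

## 5 Open Questions

Our covers have radius up to $3^r$, while sequential algorithms achieve $2r$ [GKS17]. Can a cover of linear size and radius $O(r)$ be found in a number of rounds independent of $n$? Algorithm 1 is local, but computing cluster weights requires removing duplicates. It would be interesting to know whether a version of it runs in constantly many CONGEST rounds. Finally, the constants in Corollary 4.6 are very large, and we would like to know which queries admit practical bounds.

## A Proofs of Lemmas 4.1 and 4.2

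*Proof of Lemma 4.1.* Both parts are by induction on the formula. Color atoms and Boolean combinations are immediate.

(a) A path witnessing a distance atom or a guard lies in $B_{4^q}(\bar a)$. A guarded witness $b$ is within distance $3\cdot4^{q-1}$ of $\bar a$. Hence $B_{4^{q-1}}(\bar a,b)\subseteq B_{4^q}(\bar a)$, and induction applies to the body.

(b) A distance atom with one variable on each side is false. Consider $\exists z\,(\mathrm{dist}(x,z)\le d\wedge\psi)$, where $x$ belongs to $\bar x$, say. Under the guard,
$$\mathrm{dist}(\bar xz,\bar y)>4^q-3\cdot4^{q-1}=4^{q-1}.$$
By induction, $\psi$ may be replaced by $\bigvee_t\psi_t(\bar x,z)\wedge\psi'_t(\bar y)$, with all formulas local of rank $q-1$. Distribute the quantifier over the disjunction, and move each $\psi'_t$ outside it. ∎

*Proof of Lemma 4.2.* We use induction on the formula, for all $I$ at once. A color atom on a variable in $I$ becomes a constant. The atom $\mathrm{dist}(x,y)\le d$ becomes true if both variables are in $I$, and becomes $P_d(y)$ if only $x$ is. If neither is in $I$, it becomes
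$$\mathrm{dist}(x,y)\le d\ \vee\ \bigvee_{t=0}^{d}\big(P_t(x)\wedge P_{d-t}(y)\big),$$
with the distance now measured in $G'$.

A quantifier over $y$ with body $\psi$ splits into two cases. The case $y=s$ gives $\psi^{I\cup\{y\}}$, together with the translated guard if there is one. The case $y\ne s$ gives a quantifier over $G'$ with body $\psi^I$. If it has a guard, translate the guard as above and distribute the quantifier over the resulting disjunction. Each disjunct either keeps the old guard or is unguarded with only color atoms added. So the rank does not increase. ∎
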